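# A Short Proof of Stability for Learning Queues with Small Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routers that compete for servers and choose among them by no-regret learning. Rejected packets wait in the routers' queues, so each round of the game shapes the next. Abel, Kolumbus, Martín Duque, Palma Foster and Tardos showed that if each server can buffer one packet, the system is stable whenever all arrival rates are below $1/2$ and total capacity exceeds three times the total arrival rate. Palma Foster and Tardos later replaced 3 by the optimal factor $1/(1-\lambda_{\max})$, where $\lambda_{\max}$ is the largest arrival rate. Both results assume that regret is low with high probability.

We prove the theorem, with the optimal factor, in about a page and from first principles. The proof uses no concentration inequality, no good event and no external drift theorem. It needs regret to be low only in expectation, gives exponential tails for the number of packets, and applies to buffers of any finite size.

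## 1 Introduction

In this paper, we revisit the question of how much capacity a queuing system needs when its routers learn selfishly where to send their packets. In the model of Abel et al. [2025], $n$ queues with arrival rates $\lambda_1,\dots,\lambda_n$ share $m$ servers with service rates $\mu_1,\dots,\mu_m$, and each server has room for one packet. Their main theorem assumes that $\lambda_i<\frac12$ for all $i$, that $\sum_i\lambda_i<\frac13\sum_j\mu_j$, and that every queue has low regret with high probability. It concludes that the expected number of packets in the system is bounded uniformly in time.

Their proof cuts time into long periods. It calls a period good if arrivals, service and regret all behave typically, and controls the other periods by Chernoff and union bounds. For good periods, it distinguishes whether some server is idle half the time, and separately follows the queues that run empty. Finally, it applies a moment theorem of Pemantle and Rosenthal [1999] to a truncated potential.

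Our contribution is a proof that needs none of these steps except the division into periods. The result, stated as Theorem 1, holds under the weaker condition $\sum_i\lambda_i<(1-\lambda_{\max})\sum_j\mu_j$ of Palma Foster and Tardos [2026]. Specifically, let $N_i$ be the length of queue $i$, let $N$ be the number of packets in the whole system, and let $\mu=\sum_j\mu_j$. The proof consists of two observations.

First, when queue $i$ is long, $N+\mu N_i$ decreases in expectation. Busy servers reduce $N$, while idle servers force a no-regret learner to reduce $N_i$, and the weight $\mu$ balances the two effects exactly.

Second, these $n$ separate facts can be added up in the potential
$$\Phi=\sum_i e^{\theta(N+\mu N_i)},$$
for a small $\theta>0$. The term of each long queue shrinks by a constant factor in expectation. The term of a short queue is of order $e^{\theta N}$, which is a negligible share of $\Phi$ when $N$ is large. So we never need to know how a short queue plays. Since $\Phi$ is a sum, we also never need several queues to behave well at the same time.

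**Related Work.** Krishnasamy et al. [2016] studied a queue that learns which server to use. Gaitonde and Tardos [2020, 2023] introduced the game between competing no-regret queues, without buffers and with priority for older packets, and analyzed it over long periods. Abel et al. [2025] added buffers and removed the priorities. We take from them the model and the observation that an idle server gives a lower bound on the reward of a no-regret queue.

The closest work is that of Palma Foster and Tardos [2026]. Their Theorem 4.1 establishes the factor $1/(1-\lambda_{\max})$ under arbitrary tie-breaking at the servers, and they show that this factor is optimal. They use expected regret for a single queue, but pass to high-probability regret for several queues. They describe their method as a potential function that captures the tradeoff between service and regret caused by idleness. Our Lemma 2 expresses the same tradeoff and, like their single-queue Theorem 3.1, takes a weighted sum of regret inequalities over the servers. We claim no novelty for the threshold or for this tradeoff. The simplification is to handle each queue by expectations alone and then obtain stability directly by summation. Our comparison rests on their stated hypotheses and their own account of the method, as the text of their Section 4 was not available to us.

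The tools we use are classical. Exponentiating a process with negative drift, as in Lemma 3, is the method of Hajek [1982]. Linear functions that each decrease while one station is nonempty are a standard device for queuing networks, where they are usually combined by taking a maximum [Dai and Weiss, 1996; Down and Meyn, 1997]. Sums of exponentials are also familiar Lyapunov functions; see, for example, Ignatiouk-Robert and Tibi [2012] for Jackson networks.

## 2 Model

We use the model of Abel et al. [2025]. There are $n$ queues and $m$ servers, and each server has a buffer for one packet. The system starts from a fixed state, and each step $t=0,1,\dots$ proceeds as follows.

1. Queue $i$ receives a new packet with probability $\lambda_i$. Every nonempty queue then sends one packet to a server of its choice.
2. A server with an empty buffer that is sent some packets accepts one of them, uniformly at random. A server with a full buffer accepts none. If server $j$ now holds a packet, it serves that packet with probability $\mu_j$, and a served packet leaves the system.
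3. Rejected packets stay in their queues. A queue earns reward 1 if its packet was accepted, and 0 otherwise.

Each arrival or service coin is independent of everything that precedes it. We write
$$\lambda=\sum_i\lambda_i,\qquad \lambda_{\max}=\max_i\lambda_i,\qquad \mu=\sum_j\mu_j,$$
and let $N(t)$ be the total number of packets in queues and buffers just before step $t$.

**Definition 1.** The system is *stable* if $\sup_t\mathbb E[N(t)]<\infty$.

A *period* of length $T$ consists of the steps $kT,\dots,(k+1)T-1$ for some $k\ge0$. We write $\mathcal F$ for the history before the period, and $D_i$ for the number of packets of queue $i$ accepted during it.

For each step in which queue $i$ sends a packet, consider the reward it would have earned by choosing server $j$, with the current buffers and the other queues' choices held fixed. Let $U_{ij}$ be the sum of these rewards over the period. The *regret* of queue $i$ with respect to server $j$ is $R_{ij}=U_{ij}-D_i$. Note that $R_{ij}\le T$.

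**Definition 2.** Queue $i$ has *low regret with high probability* if for every $\eta>0$ there is a nonnegative $\epsilon(T)=o(T)$ such that, in every period of length $T$,
$$\Pr\Big[\max_jR_{ij}\le\epsilon(T)\;\Big|\;\mathcal F\Big]\ge1-\eta.$$
It has *low regret in expectation* if there is an $\epsilon(T)=o(T)$ such that $\mathbb E[R_{ij}\mid\mathcal F]\le\epsilon(T)$ for every server $j$ and every period of length $T$.

The guarantee applies to each period, conditionally on its past. This is how Abel et al. use it in their drift computation, and Palma Foster and Tardos make it part of their definition. The following example, which is not needed for the proof, shows that the theorem has to be read this way.

**Lemma 1.** *If the conditioning on $\mathcal F$ is dropped from Definition 2, then low regret with high probability does not imply stability, even when $\lambda_{\max}<\frac12$ and $\lambda<\frac13\mu$.*

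*Proof.* Take an initially empty system with one queue and two servers, where $\lambda_1=\frac14$, $\mu_1=1$ and $\mu_2=\frac18$. The queue draws an independent integer $L$ with $\Pr[L\ge t]=t^{-1/2}$ for $t\ge1$. It uses server 2 for the first $L$ steps and server 1 afterwards. Server 1 accepts every packet, so the regret in any period is at most $L$. With probability at least $1-\eta$, this is bounded by a constant depending only on $\eta$.

Given $L\ge t$, however, the first $t$ steps bring $t/4$ packets and serve at most $t/8$, in expectation. Hence $\mathbb E[N(t)]\ge\sqrt t/8$. ∎

## 3 Analysis

We prove the following theorem. It does not depend on the feedback that the learners receive.

**Theorem 1.** *Suppose that $\lambda<(1-\lambda_{\max})\mu$ and that every queue has low regret, either with high probability or in expectation. Then the system is stable. Moreover, $\sup_t\mathbb E[e^{\theta N(t)}]<\infty$ for some $\theta>0$.*

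This contains the main theorem of Abel et al., since $\lambda_{\max}<\frac12$ and $\lambda<\frac13\mu$ imply $\lambda<(1-\lambda_{\max})\mu$.

Fix $\delta>0$ small enough that
$$\gamma:=(1-\lambda_{\max}-\delta)\mu-\lambda>0.$$
Then fix a period length $T$ for which the following holds. It is all that we use about learning.

**Condition 1.** *In every period, each queue $i$ that starts with at least $T$ packets has $\mathbb E[R_{ij}\mid\mathcal F]\le\delta T$ for all servers $j$.*

Every large enough $T$ works. For low regret in expectation this is immediate. For low regret with high probability, take $\eta=\delta/2$; since $R_{ij}\le T$, we get $\mathbb E[R_{ij}\mid\mathcal F]\le\epsilon(T)+\delta T/2$.

Consider one period. Let $N_i$ be the length of queue $i$ at its start, and let $N$ be the total number of packets at that time, including those in buffers. Primes denote values at the end of the period. Define
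$$Y_i=N+\mu N_i.$$

**Lemma 2.** *If $N_i\ge T$, then $\mathbb E[Y_i'-Y_i\mid\mathcal F]\le-\gamma T$.*

*Proof.* All expectations in this proof are conditional on $\mathcal F$. Call a server *idle* in a step if its buffer is empty and no packet is sent to it. Let $I_j$ be the number of steps of the period in which server $j$ is idle.

Since $N_i\ge T$, queue $i$ sends a packet in every step. Whenever server $j$ is idle, it would have accepted that packet. Hence $I_j\le U_{ij}=D_i+R_{ij}$, and Condition 1 gives
$$\mathbb E[I_j]\le\mathbb E[D_i]+\delta T.$$
In each step in which server $j$ is not idle, it serves a packet with probability $\mu_j$. Therefore
$$\mathbb E[N'-N]=\lambda T-\sum_j\mu_j\big(T-\mathbb E[I_j]\big)\le\lambda T-(1-\delta)\mu T+\mu\,\mathbb E[D_i].$$
For queue $i$ itself,
$$\mu\,\mathbb E[N_i'-N_i]=\lambda_i\mu T-\mu\,\mathbb E[D_i].$$
When we add the last two displays, $\mathbb E[D_i]$ cancels, leaving $\big(\lambda-(1-\lambda_i-\delta)\mu\big)T\le-\gamma T$. ∎

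We next pass to exponentials. Let $c=n+m+\mu$. In one step, $N$ changes by at most $n+m$ and $N_i$ by at most 1, so $|Y_i'-Y_i|\le cT$. Set
$$\theta=\frac{\gamma}{2c^2T},\qquad \rho=\frac{\gamma^2}{8c^2}.$$
Since $0<\gamma\le\mu\le c$, we have $\theta cT\le\frac12$ and $0<\rho\le\frac18$.

**Lemma 3.** *For every queue $i$,*
$$\mathbb E\big[e^{\theta Y_i'}\mid\mathcal F\big]\le(1-2\rho)\,e^{\theta Y_i}+3e^{\theta N}.$$

*Proof.* If $N_i\ge T$, then Lemma 2 and the inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, give
$$\mathbb E\big[e^{\theta(Y_i'-Y_i)}\mid\mathcal F\big]\le1-\theta\gamma T+(\theta cT)^2=1-2\rho.$$
If $N_i<T$, then $Y_i'\le N+\mu T+cT\le N+2cT$, so $e^{\theta Y_i'}\le e^{\theta N+1}\le3e^{\theta N}$. ∎

It remains to add these inequalities.

*Proof (Theorem 1).* Let $\Phi=\sum_ie^{\theta Y_i}$. Summing Lemma 3 over the queues gives
$$\mathbb E[\Phi'\mid\mathcal F]\le(1-2\rho)\Phi+3ne^{\theta N}.\tag{1}$$
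The buffers hold at most $m$ packets, so some queue has $N_i\ge(N-m)/n$. Its term alone shows that
$$\Phi\ge e^{\theta N}\cdot e^{\theta\mu(N-m)/n}.\tag{2}$$
The second factor tends to infinity with $N$, so there is a constant $K$ such that $3ne^{\theta N}\le\rho\Phi$ whenever $N\ge K$. Thus $3ne^{\theta N}\le\rho\Phi+C$ in every state, where $C=3ne^{\theta K}$. Substituting in (1) and taking expectations,
$$\mathbb E[\Phi']\le(1-\rho)\,\mathbb E[\Phi]+C.$$
By induction, $\mathbb E[\Phi]\le M$ at the start of every period, where $M$ is the larger of $C/\rho$ and the initial value of $\Phi$.

Finally, $e^{\theta N}\le\Phi$, and at most $nT$ packets arrive during a period. So at every time $t$,
$$\theta\,\mathbb E[N(t)]\le\mathbb E\big[e^{\theta N(t)}\big]\le Me^{\theta nT}.$$
This proves both claims. ∎

The factor $1/(1-\lambda_{\max})$ cannot be lowered, as Abel et al. showed for $\lambda_{\max}=\frac12$ and Palma Foster and Tardos showed in general. The other assumptions can be relaxed with no further work.

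**Remark 1 (Larger buffers).** Theorem 1 remains true if server $j$ has a buffer of any finite size $B_j\ge1$ and, whenever nonempty, serves one packet with probability $\mu_j$. The admission rule can be arbitrary, provided that an empty server that is sent packets accepts at least one. The only change in the proof is to replace $N-m$ by $N-\sum_jB_j$ in the derivation of (2).

**Remark 2 (Simpler learners).** Condition 1 concerns a single period length, so a small linear regret is enough. For example, over $\ell$ rounds, suitably tuned EXP3 has expected regret at most $\sqrt{2\ell m\ln m}$ with respect to each fixed action, even against adaptively chosen rewards in $[0,1]$ [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1].

Suppose each queue restarts this algorithm after every $\ell$ of its own transmissions. For a queue with $N_i\ge T$, the period consists of at most $T/\ell$ complete runs and at most $2\ell$ other steps. Hence
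$$\mathbb E[R_{ij}\mid\mathcal F]\le T\sqrt{2m\ln m/\ell}+2\ell.$$
Condition 1 holds once $\ell\ge8m\ln m/\delta^2$ and $T\ge4\ell/\delta$, so these learners keep the system stable without synchronizing their restarts.

## 4 Conclusion

Stability of no-regret queues with buffers follows from one inequality per queue: while queue $i$ is long, $N+\mu N_i$ decreases in expectation. Summing the exponentials of these quantities makes the short queues negligible and removes the need for high-probability estimates. The argument covers all finite buffer sizes, which gives a sufficient condition for one of the extensions proposed by Abel et al. It does not say whether larger buffers reduce the capacity that learners need, and it does not treat networks with several layers of servers.
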